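# The Algebraic Degree of the General Capacity Problem with Polynomial Data on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether cutting plane methods for the general capacity problem can be made exact. For polynomial data on an interval, with rational coefficients and degree at most $d\ge2$ in each variable, we determine the largest algebraic degree of a finite optimal value. It has order $d^{-3/2}\gamma^d$, where $\gamma=(7+\sqrt{13})/2$, and it is attained with the full symmetric Galois group. We also determine the maximum for polynomial games on the square. The value of a semi-infinite subproblem has degree only $O(\gamma^{d/2}/d)$ over its data. Hence, for every $d\ge 2$, some instance has a value that cannot be reached from the rationals by finitely many arithmetic operations, radicals, roots of polynomials of degree at most $d$, and values of such subproblems. Instances of this kind lie arbitrarily close to a standard test problem.

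**Keywords:** capacity problem, cutting plane method, polynomial game, algebraic degree, Galois group

## 1. Introduction

Let $X$ and $Y$ be compact subsets of the real line, and let $M^+(X)$ and $M^+(Y)$ be the cones of finite nonnegative Borel measures on them. Continuous functions $\phi$, $f$ and $g$ define the general capacity problem and its dual [1]:

$$(GCAP)\qquad \inf\Big\{\int_Y f\,d\mu:\ \int_Y\phi(x,y)\,d\mu(y)\ge g(x)\ \ \forall x\in X,\ \ \mu\in M^+(Y)\Big\},$$

$$(DGCAP)\qquad \sup\Big\{\int_X g\,d\nu:\ \int_X\phi(x,y)\,d\nu(x)\le f(y)\ \ \forall y\in Y,\ \ \nu\in M^+(X)\Big\}.$$

We write $V$ for the value of $(GCAP)$ and take $X=Y=[0,1]$ unless stated otherwise. If $f=g=1$ and $\phi>0$, then $1/V$ is the value of the zero-sum game with payoff $\phi$.

Lai and Wu [9] approximate $(GCAP)$ by semi-infinite programs in which $X$ is replaced by a finite set. Wu, Fang and Lin [18] allow inexact subproblems and dropped constraints. Under technical conditions, they prove finite termination for every tolerance $\delta>0$ and bound the error. They motivate approximation by remarking that a closed form solution is usually unavailable. This leaves open whether better cuts, or a final exact step, could give a finite method with $\delta=0$.

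Rational kernels can have transcendental values [6], so polynomial data are the natural case in which to hope for such a method. Polynomial games have finitely supported solutions [3] and are semidefinite programs [17]. With rational coefficients, their values are algebraic. The test problem in [18] has a quartic kernel and the value $4/9$.

Galois groups were used to exclude exact algorithms in geometric optimization by Bajaj [2], and equilibria of finite multiplayer games need not be expressible by radicals [16]. Nie, Ranestad and Sturmfels [14] studied the algebraic degree of generic semidefinite programs, which gives no lower bound for the structured programs arising here. Nie, Ranestad and Tang [15] computed degrees for pure equilibria. On the square, an interior pure saddle point is a stationary point of $\phi$ and accounts for degree $O(d^2)$ only. To our knowledge, neither an exponential lower bound nor a sharp upper bound was known for mixed strategies.

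In this paper we find the exact maximal degree of a finite value $V$ for polynomial data with rational coefficients and degree at most $d\ge2$ in each variable. We treat both general $f,g$ and $f=g=1$. The maximum is roughly the square of our bound for the semi-infinite subproblems. Together with the Galois group, this gap rules out a finite exact method built from those subproblems.

Section 2 specifies the methods considered. Section 3 contains the results and proofs, section 4 treats two examples, and section 5 concludes.

## 2. Exact cutting plane methods

A *semi-infinite program of degree $k$* is a problem

$$\inf\Big\{\int_0^1 a_0\,d\mu:\ \int_0^1 a_j\,d\mu\ge c_j\ \ (j=1,\dots,n),\ \ \mu\in M^+([0,1])\Big\},\tag{2.1}$$

where $n$ is arbitrary and the $a_j$ are polynomials of degree at most $k$. For data of degree at most $d$, replacing $X$ by a finite set $T$ gives such a program $(SIP_T)$ with $k=d$. Discretizing $Y$ in $(DGCAP)$ does the same, up to sign.

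Call a real number *$k$-reachable* if it is obtained from rational numbers by finitely many of the following operations, each applied to numbers already obtained:

1. An arithmetic operation, or a real radical of any order.
2. Taking a real root of a nonzero polynomial of degree at most $k$.
3. Taking the optimal value of a program (2.1), when it is finite.

There is no restriction on how the operations are selected.

For instance, let the data be positive polynomials with rational coefficients and degree at most $d$, and let the points of $T$ be $d$-reachable. Successive uses of operation 3 give the lexicographically least optimal moment vector $(\int y^i d\mu)_{0\le i\le d}$ of $(SIP_T)$. A most violated constraint is then found at an endpoint or by operation 2. So the scheme of [9], with a rational starting point and this rule for ties, generates only $d$-reachable cuts and values. This remains true if one drops constraints or selects violated rational grid points, as in [18].

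Our results involve the following integers. For $0\le j\le m\le k/2$, put

$$b(k,m,j)=2^j\binom{k-2m+j}{j}\binom{k-m+1}{m-j}.\tag{2.2}$$

For $m\ge1$, let $b'(k,m,j)=b(k,m,j)$ if $j<m$, and let $b'(k,m,m)=(1-2^{-m})\,b(k,m,m)$. Define

$$N_S(k)=\max_{m,j}b(k,m,j),\qquad N_C(k)=\max_m\sum_{j=0}^m b(k,m,j)^2,$$

$$N_G(k)=\max\Big\{N_C(k-1),\ \max_{m\ge1}\sum_{j=0}^m b'(k,m,j)^2\Big\}\qquad(k\ge2).$$

The subscripts refer to semi-infinite programs, capacity problems and games.

## 3. Analysis of the optimal value

We begin with the sizes of these integers. Recall that $\gamma=(7+\sqrt{13})/2\approx5.303$.

**Lemma 3.1.** The functions $N_S$ and $N_C$ are nondecreasing. For $k\ge2$,

$$N_S(k)\ge k,\qquad \tfrac14N_S(k)^2+4\le N_G(k)\le N_C(k).\tag{3.1}$$

Moreover, $N_S(k)=\Theta(k^{-1}\gamma^{k/2})$, and both $N_C(k)$ and $N_G(k)$ are $\Theta(k^{-3/2}\gamma^k)$.

*Proof.* The numbers (2.2) are nondecreasing in $k$. Also $b'\le b$ and $b(k,1,0)=k$. Let $(m,j)$ attain $N_S=N_S(k)\ge2$, so that $m\ge1$. If $j<m$, the sum of the squares of the $b'$ is at least $N_S^2+1$. If $j=m$, it is at least $N_S^2/4+b(k,m,0)^2$, and $b(k,m,0)\ge2$. This proves (3.1).

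Let $\rho=\gamma^{-1/2}$, so that $\rho+3\rho^2=1$. Write $B(n,p;i)=\binom ni p^i(1-p)^{n-i}$. With $n=k-m\ge k/2$,

$$\rho^k\,b(k,m,j)=\frac{n+1}{k-2m+j+1}\,B(n,3\rho^2;m)\,B(m,\tfrac23;j).$$

If $|m-3\rho^2n|>n/5$, the right side is exponentially small in $k$. Otherwise $m$ and $k-2m$ have order $k$, and the first factor lies between $1$ and a constant. By Stirling's formula, the second factor is $O(k^{-1/2})$, and it has this order when $|m-3\rho^2n|\le1$. Both $\max_jB(m,\frac23;j)$ and $\sum_jB(m,\frac23;j)^2$ have order $k^{-1/2}$. The estimates for $N_S$ and $N_C$ follow, and $N_G(k)$ lies between $N_C(k-1)$ and $N_C(k)$. □

We next sort measures by the shape of their support. For the moment, each of $X$ and $Y$ may be $[0,1]$ or a finite set of integers. The boundary $\partial Y$ is $\{0,1\}$ in the first case and $Y$ in the second. Let $P_e$ be the space of complex polynomials of degree at most $e$. The data are $g\in P_d$, $f\in P_e$ and $\phi\in K=P_d\otimes P_e$. We regard a measure $\mu$ as an element of $P_e^*$ and write $\mu(q)=\int q\,d\mu$.

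A *type* on $Y$ is a pair $(m,S)$ with $S\subset\partial Y$, $s=|S|$ and $1\le 2m+s\le e$. If $Y$ is finite, we require $m=0$. Put $r=e-2m-s$. Let $\omega=\pm\prod_{c\in S}(y-c)$, with $\omega\ge0$ on $Y$ if $Y=[0,1]$.

Let $\mathcal Y$ be the set of complex measures with $\mu(f)=1$ whose support consists of $S$ and exactly $m$ further points $y_1,\dots,y_m\in\mathbb C$. For such a measure, put $\eta=\prod_i(y-y_i)$. The Hankel matrix

$$H(\mu)=\big(\mu(\omega y^{i+j})\big)_{0\le i,j\le m}$$

has rank $m$, and $\eta$ spans its kernel. So $\eta$, and then the weights, are recovered from the functional $\mu$. When nonempty, $\mathcal Y$ is therefore a smooth, irreducible, locally closed subvariety of $P_e^*$ of dimension $D=2m+s-1$. Its tangent space is

$$T_\mu=\{a\in P_e^*:\ a(\eta^2\omega P_r)=0,\ a(f)=0\}.\tag{3.2}$$

We also allow the *full type*, for which $\mathcal Y$ is the whole hyperplane $\mu(f)=1$. Types on $X$ define varieties $\mathcal X\subset P_d^*$ in the same way, with $g$ in place of $f$.

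Take a projective compactification of $\mathcal Y$ on which $\mathbb C\mu$ and $T_\mu$ extend to subbundles of the trivial bundle $P_e^*$. The closure in the product of a projective space and a Grassmannian is one. Let $\zeta$ be the first Chern class of the dual of $\mathbb C\mu$, and set

$$\beta_i(\mathcal Y)=\int c_{D-i}(T^*)\,\zeta^i\qquad(0\le i\le D),$$

with $\beta_i=0$ otherwise. By the projection formula, these numbers do not depend on the compactification. Put

$$\Delta=\Delta(\mathcal X,\mathcal Y)=\sum_i\beta_i(\mathcal X)\,\beta_i(\mathcal Y).\tag{3.3}$$

Consider the function $L_\phi(\nu,\mu)=\langle\phi,\nu\otimes\mu\rangle$ on $\mathcal X\times\mathcal Y$. A point $z=(\nu,\mu)$ is critical exactly when $\phi$ annihilates

$$W_z=(T_\nu\otimes\mu)\oplus(\nu\otimes T_\mu).$$

The pairs $(z,\phi)$ with $z$ critical form a vector bundle $I$ over $\mathcal X\times\mathcal Y$. Thus $I$ is smooth and irreducible, and $\dim I=\dim K$. We count critical points by a top Chern class, as Friedland and Ottaviani [4] did for singular vectors of tensors.

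**Lemma 3.2.** Outside an algebraic hypersurface $\Sigma\subset K$, the projection $I\to K$ is an unramified covering with $\Delta$ sheets, and the $\Delta$ critical values are distinct. Along each sheet, the critical value $\lambda(\phi)$ satisfies

$$d\lambda=\nu\otimes\mu.\tag{3.4}$$

*Proof.* On the product of the compactifications, $\phi$ defines a section of the dual of the bundle $(T_\nu\otimes\mathbb C\mu)\oplus(\mathbb C\nu\otimes T_\mu)$. The rank of this bundle equals the dimension of the product. Its map to $K^*$ is injective unless both $\nu\in T_\nu$ and $\mu\in T_\mu$, in which case the kernel is a line. Neither inclusion holds on $\mathcal X$ or $\mathcal Y$, so this exceptional set has codimension at least two.

It follows that the pairs $(z,\phi)$ in which $z$ is a zero outside $\mathcal X\times\mathcal Y$ form a set of dimension less than $\dim K$. For general $\phi$, all zeros therefore lie in $\mathcal X\times\mathcal Y$, and they are nondegenerate by generic smoothness. Their number is the top Chern number [5, section 14.1], namely the integral of

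$$\Big(\sum_i c_{\dim\mathcal X-i}(T_{\mathcal X}^*)\,\zeta_{\mathcal Y}^i\Big)\Big(\sum_l c_{\dim\mathcal Y-l}(T_{\mathcal Y}^*)\,\zeta_{\mathcal X}^l\Big).$$

Only the terms with $i=l$ contribute, which gives (3.3).

Equation (3.4) holds because $L_\phi$ is linear in $\phi$ and stationary in $z$. Contracting $\nu\otimes\mu$ with $f$ and with $g$ returns $\nu$ and $\mu$. Hence different sheets have different functions $\lambda$. □

For general $f$, the $\beta_i$ are the polar degrees of a secant variety of a rational normal curve, or of a cone over one. See [11] for these varieties and their duals, and [13] for the affine invariants. We compute the numbers directly, including the special case $f=1$.

**Lemma 3.3.** For the full type, $(\beta_i)$ is a unit coordinate vector. For a type $(m,S)$, only $\beta_{D-j}$ with $0\le j\le m$ can be nonzero, and:

(i) if $f$ is not of the form $\eta^2\omega h$ with $\eta\in P_m$ and $h\in P_r$, then $\beta_{D-j}=b(e-s,m,j)$;

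(ii) if $f=1$ and $S=\emptyset$, then $\beta_{D-j}=b'(e,m,j)$.

Case (i) applies when $f$ has $e$ distinct roots, none in $\partial Y$. It also applies when $f=1$ and $S\neq\emptyset$.

*Proof.* For the full type, $T$ is trivial and the compactification is a projective space.

For a type $(m,S)$, let $\eta$ range over $\mathbb P^m=\mathbb P(P_m)$, with hyperplane class $\kappa$. Let $U$ and $\widehat U$ be the bundles of annihilators of $\eta\omega P_{r+m}$ and $\eta^2\omega P_r$. These two subbundles of $P_e$ are sums of copies of $\mathcal O(-1)$ and $\mathcal O(-2)$, respectively. Hence

$$c(U)^{-1}=(1+\kappa)^{r+m+1},\qquad c(\widehat U^*)=(1-2\kappa)^{-(r+1)}.$$

The bundle of lines $\mathbb P(U)$ compactifies $\mathcal Y$, and $\zeta^{D-j}$ pushes forward to $\binom{r+m+1}{m-j}\kappa^{m-j}$.

In case (i), $f$ is a nowhere vanishing section of $\widehat U^*$, with quotient $T^*$. So $c_j(T^*)=2^j\binom{r+j}{j}\kappa^j$, and the formula follows.

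In case (ii), this section vanishes only at the point $\eta=1$. Blow up its zero scheme, with exceptional divisor $E$. Then $T^*=\widehat U^*/\mathcal O(E)$. Thus $c(T^*)$ pushes forward to $c(\widehat U^*)-e_0\kappa^m$, where $e_0$ is the Samuel multiplicity of the zero scheme [5, sections 4.2–4.3]. It remains to show that $e_0=\binom{r+m}{m}$.

In the chart $\eta=1+\eta_1y+\dots+\eta_my^m$, write $\eta^{-2}=\sum_l C_ly^l$. Multiplication by $\eta^{-2}$ modulo $y^{e+1}$ shows that the zero scheme is defined by $C_{r+1},\dots,C_{r+2m}$. If $\eta_i$ has weight $i$, then $C_l$ is homogeneous of weight $l$.

Suppose that $C_{r+1}=\dots=C_{r+m}=0$. Then $\eta^2h\equiv1 \pmod{y^{r+m+1}}$ for some $h\in P_r$. Differentiating shows that $y^{r+m}$ divides $2\eta'h+\eta h'$. This polynomial has smaller degree, so it is zero. Hence $\eta^2h$ is constant and $\eta=1$.

By weighted homogeneity, the remaining $C_l$ are bounded near the origin by a constant times $\max_{1\le i\le m}|C_{r+i}|$. They are therefore integral over $(C_{r+1},\dots,C_{r+m})$ and do not change its multiplicity [8, chapters 7 and 11]. The weighted Bézout formula now gives $e_0=(r+1)\cdots(r+m)/m!$. □

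We can now bound the degree for all instances, with no regularity assumption. We use the Lagrange duality theorem [12, section 8.6]: if one problem of the pair is strictly feasible and has a finite value, then the other has an optimal solution and the same value.

**Theorem 3.4.** Let the coefficients of the data lie in a field $F\subset\mathbb R$.

(a) If $X=Y=[0,1]$, the data have degree at most $d\ge2$ in each variable, and $V$ is finite, then $[F(V):F]\le N_C(d)$.

(b) If in addition $f=g=1$, then $[F(V):F]\le N_G(d)$.

(c) A finite value of a program (2.1) has degree at most $N_S(k)$ over $F$.

*Proof.* By interpolation, (2.1) is a capacity problem with $X=\{1,\dots,n\}$ and $e=k$. We treat (a) and (c) together.

First suppose that both problems are strictly feasible. Then $V$ is an infimum over strictly feasible primal measures and a supremum over strictly feasible dual measures, so it is continuous in the data. Let $\mu,\nu$ be optimal, and suppose that $V\ne0$.

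The dual slack $q=f-\int\phi\,d\nu$ is nonnegative on $Y$ and vanishes on the support of $\mu$. If $q$ is the zero polynomial, assign the full type to $\mu/V$. Otherwise the interior atoms of $\mu$ are multiple roots of $q$. In that case $\mu/V$ has a type $(m,S)$, and $q\in\eta^2\omega P_r$. In both cases $q$ annihilates the tangent space. The same holds for $\nu$. So $(\nu/V,\mu/V)$ is a critical point for some pair of types $\tau$, with critical value $1/V$.

The condition that $1/w$ is a critical value for $\tau$ is constructible over $\mathbb Q$. For general data it holds for at most $\Delta_\tau$ values of $w$, where $\Delta_\tau$ is computed from (3.3) and lemma 3.3 for general $f,g$. It therefore implies an equation $\Phi_\tau(\phi,f,g,w)=0$, where $\Phi_\tau$ is a nonzero rational polynomial of degree at most $\Delta_\tau$ in $w$. Add the polynomial $w$ to this finite list. Then

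$$\prod_\tau\Phi_\tau(\phi,f,g,V)=0\tag{3.5}$$

whenever both problems are strictly feasible.

Now assume only that $V$ is finite. For $\varepsilon>0$, the dual problem with data $(\phi,f+\varepsilon,g)$ is strictly feasible. Otherwise, separation gives a probability measure $\mu'$ with $\int\phi\,d\mu'\ge0$ on $X$ and $\mu'(f)\le-\varepsilon$, which forces $V=-\infty$. For $\delta>0$, both problems with data $(\phi,f+\varepsilon,g-\delta)$ are thus strictly feasible.

Choose a rational direction $c$ in the data space such that no $\Phi_\tau((\phi,f,g)+tc,w)$ is identically zero. Then

$$V=\lim_{\varepsilon\downarrow0}\ \lim_{\delta\downarrow0}\ \lim_{t\downarrow0}\ V\big((\phi,f+\varepsilon,g-\delta)+tc\big).$$

The inner limit follows from continuity, the middle one from the dual supremum, and the outer one from the primal infimum.

Substitute these data into (3.5). Divide each factor by the largest power of $t$ that divides it as a polynomial, and let $t\downarrow0$. Repeat with $\delta$ and then with $\varepsilon$. We obtain nonzero polynomials in $F[w]$, one of which vanishes at $V$. Hence $[F(V):F]\le\max\{1,\max_\tau\Delta_\tau\}$.

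In (a), every vector $(\beta_i)$ has squared length at most $N_C(d)$. The Cauchy–Schwarz inequality gives $\Delta_\tau\le N_C(d)$. In (c), every $(\beta_i(\mathcal X))$ is a unit coordinate vector, so $\Delta_\tau\le N_S(k)$.

In (b), both problems are already strictly feasible: double a feasible $\mu$, and take $\nu=0$. We may therefore repeat the argument with $f=g=1$ fixed, perturbing only $\phi$. By lemma 3.3, the squared lengths are now at most $N_G(d)$. □

From here on, $X=Y=[0,1]$, and $f,g$ have rational coefficients and are positive on $[0,1]$. The next lemma follows the strategy of Harris [7], which is to prove double transitivity and then find a transposition.

**Lemma 3.5.** Suppose that neither type is full, that both have $m\ge1$, and that $\dim\mathcal X=\dim\mathcal Y=D$. Then the monodromy group of the covering in lemma 3.2 is the symmetric group $\mathfrak S_\Delta$.

*Proof.* For $\mu\in\mathcal Y$, put $q=\eta^2\omega$. Let $p$ be the corresponding polynomial for $\nu\in\mathcal X$. A general $\mu'\in\mathcal Y$ has $\mu'(q)\ne0$, so $\mu'-\mu\notin T_\mu$. In particular, $T_\mu$ is not constant on $\mathcal Y$. The same holds on $\mathcal X$.

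*Step 1: double transitivity.* We examine the pairs $z\ne z'$ with $W_z\cap W_{z'}\neq0$. An element of the intersection has the form

$$\dot\nu\otimes\mu+\nu\otimes\dot\mu=\dot\nu'\otimes\mu'+\nu'\otimes\dot\mu',\tag{3.6}$$

where the dotted vectors are tangent at the respective points.

Suppose that $\mu\ne\mu'$ and $\nu\ne\nu'$. Reducing the first factor modulo $\operatorname{span}(\nu,\nu')$ shows that $\dot\nu$ and $\dot\nu'$ lie in this span. They annihilate $g$, so they are multiples of $\nu'-\nu$. Likewise, $\dot\mu$ and $\dot\mu'$ are multiples of $\mu'-\mu$. Comparing coefficients shows that (3.6) is a multiple of $\nu'\otimes\mu-\nu\otimes\mu'$. It can be nonzero only if both $\nu'-\nu\in T_\nu$ and $\mu'-\mu\in T_\mu$. These pairs form a set of codimension at least two, and the intersection has dimension at most one.

Suppose next that $\mu=\mu'$, a condition of codimension $D$. Contracting (3.6) with $f$ gives $\dot\nu=\dot\nu'$, and then $\dot\mu=\dot\mu'=0$. So the intersection is $(T_\nu\cap T_{\nu'})\otimes\mu$. Its dimension is less than $D$ unless $T_\nu=T_{\nu'}$, which raises the codimension by at least one. The case $\nu=\nu'$ is symmetric.

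In every case the codimension exceeds the dimension of the intersection. The corresponding triples $(z,z',\phi)$, with both points critical, therefore form a set of dimension less than $\dim K$. All other such triples form a vector bundle over an open subset of $(\mathcal X\times\mathcal Y)^2$, and this bundle is irreducible. Hence the group is doubly transitive.

*Step 2: a property of tangent lines.* We claim that, for general $\mu\in\mathcal Y$ and $\dot\mu\in T_\mu$,

$$\det H\ \text{on}\ \operatorname{span}(\mu,\dot\mu)\ \text{has a double root at}\ \mu\ \text{and no other multiple root}.\tag{3.7}$$

The determinant vanishes on $\mathcal Y$, so $\mu$ is always a multiple root. Thus (3.7) is a Zariski open condition, and one example suffices.

Take $y_i\in(0,1)$ and positive weights, and let $w_i>0$ be the weights of $\omega\mu$. Choose $a\in\mathbb C\mu+T_\mu$ such that

$$a(\omega h)=\sum_iw_i\big(\alpha_ih(y_i)+\varepsilon h'(y_i)\big),$$

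where the $\alpha_i$ are distinct and positive. Use the basis of $P_m$ formed by the Lagrange polynomials of the $y_i$ and by $\eta$. Up to a nonzero constant, $\det H(\mu+\theta a)$ equals

$$\varepsilon^2\theta^2\Big(\sum_iw_i\,\eta'(y_i)^2\prod_{j\ne i}(1+\alpha_j\theta)+O(\varepsilon)\Big),$$

where the error has degree at most $m-1$ in $\theta$. The sum changes sign between consecutive points $-1/\alpha_j$, so it has $m-1$ simple negative roots. Taking $\varepsilon$ small proves the claim.

*Step 3: a fold.* The function $\mu'\mapsto\mu'(q)$ on $\mathcal Y$ vanishes to second order at $\mu$. Its Hessian $Q$ is nonzero, because $q''(y_i)\ne0$. Let $P$ be the Hessian of $\nu'\mapsto\nu'(p)$ at $\nu$. Choose $z=(\nu,\mu)$ and tangent vectors satisfying (3.7), with $P(\dot\nu,\dot\nu)=Q(\dot\mu,\dot\mu)=1$. Consider

$$\phi=p\otimes f+g\otimes q+\phi_1+c\,p_1\otimes q,$$

where $\phi_1\in\nu^\perp\otimes\mu^\perp$, $\nu(p_1)=0$ and $\dot\nu(p_1)\ne0$. The point $z$ is critical, with Hessian

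$$\begin{pmatrix}P&B\\B^{\mathsf T}&Q\end{pmatrix}.$$

Since $\nu\notin T_\nu$ and $\mu\notin T_\mu$, the pairing $B$ can be prescribed freely through $\phi_1$.

Split $T_\nu$ into $\mathbb C\dot\nu$ and its $P$-orthogonal complement, and split $T_\mu$ similarly using $Q$. Take $B$ block diagonal, with $B(\dot\nu,\dot\mu)=-1$ and a large multiple of a perfect pairing on the complements. This is possible because the dimensions agree. The kernel of the Hessian is then spanned by $(\dot\nu,\dot\mu)$.

The last term of $\phi$ changes the third derivative in this direction by a nonzero multiple of $c$. Choose $c$ so that this derivative is nonzero. Then $z$ is a critical point of multiplicity two. Near $(z,\phi)$, the map $I\to K$ is a double covering, branched along a smooth hypersurface germ contained in $\Sigma$. Linearizing the critical point equations shows that the conormal of this germ is

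$$\sigma=\dot\nu\otimes\mu+\nu\otimes\dot\mu.$$

This tensor has rank two. Both this property and (3.7) persist when $\phi$ moves slightly along the germ.

*Step 4: no other sheet is moved.* Move $\phi$ along the germ to a smooth point of $\Sigma$. Take local coordinates $(t,\mathbf t)$ in which $\Sigma=\{t=0\}$. Each critical value is a convergent Puiseux series in $t$, with finitely many negative exponents and coefficients holomorphic in $\mathbf t$.

Suppose that a small loop around $\Sigma$ moves a sheet $(\nu',\mu')$, with value $\lambda'$. Then $\lambda'$ has a least exponent $\alpha$ that is not a nonnegative integer. Move the base point once more, so that this coefficient is nonzero there for every moved sheet. Fix $\mathbf t$ at the base point. By (3.4),

$$\nu'\otimes\mu'=(\text{holomorphic in }t)+c_0t^{\alpha-1}\sigma+(\text{higher powers of }t),\qquad c_0\ne0.\tag{3.8}$$

If $\alpha<1$, multiplying by $t^{1-\alpha}$ exhibits $\sigma$ as a limit of tensors of rank one, which is impossible. Hence $\alpha>1$.

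Contract (3.8) with $g$ and with $f$. It follows that $\mu'$ and $\nu'$ have finite limits $\mu_0$ and $\nu_0$. Their first nonintegral terms are $c_0t^{\alpha-1}\dot\mu$ and $c_0t^{\alpha-1}\dot\nu$. Comparing the coefficients of $t^{\alpha-1}$ in (3.8) gives $\sigma=\dot\nu\otimes\mu_0+\nu_0\otimes\dot\mu$. Therefore

$$\mu_0=\mu+\theta\dot\mu,\qquad \nu_0=\nu-\theta\dot\nu$$

for some scalar $\theta$.

We have $\det H(\mu')\equiv0$. The constant term and the coefficient of $t^{\alpha-1}$ show that $\mu_0$ is a multiple root of $\det H$ on $\operatorname{span}(\mu,\dot\mu)$. By (3.7), $\theta=0$. So the sheet tends to $z$, and it is one of the two sheets of the fold.

The loop thus acts as a transposition. A doubly transitive group containing a transposition is the full symmetric group. □

It remains to pass from complex critical points to optimal measures for rational data. We use Hilbert's irreducibility theorem in the following form [10, chapter 9]: for a separable polynomial over $\mathbb Q(t_1,\dots,t_n)$, the rational specializations that preserve its Galois group, as a permutation group of the roots, are dense in $\mathbb R^n$.

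**Theorem 3.6.** Let $f\in P_e$ and $g\in P_d$ have rational coefficients and be positive on $[0,1]$. Fix two types, neither full, with $\Delta>0$. There is a nonempty open set $\Omega$ of real kernels, positive on $[0,1]^2$, with the following properties.

(a) Every kernel in $\Omega$ has a pair of optimal measures of these types.

(b) The rational kernels for which $V$ has degree exactly $\Delta$ are dense in $\Omega$.

(c) Under the assumptions of lemma 3.5, statement (b) holds with the added requirement that the minimal polynomial of $V$ has Galois group $\mathfrak S_\Delta$.

*Proof.* Keep the notation $p,q$. If $(\nu,\mu)$ is critical with value $\lambda$, then (3.2) gives polynomials $h_1,h_2$ with

$$\int\phi\,d\mu-\lambda g=p\,h_1,\qquad \lambda f-\int\phi\,d\nu=q\,h_2.\tag{3.9}$$

Call a real point of $I$ *strict* if its free atoms lie in $(0,1)$, its weights and $\lambda$ are positive, and $h_1,h_2>0$ on $[0,1]$. This is an open condition. At a strict point, $\mu/\lambda$ and $\nu/\lambda$ are feasible and have the same objective value. They are therefore optimal, and $V=1/\lambda$.

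Choose positive $\nu\in\mathcal X$ and $\mu\in\mathcal Y$ with free atoms in $(0,1)$, and put

$$\phi=p\otimes f-g\otimes q+c\,g\otimes f.$$

For large $c$ this kernel is positive, and (3.9) holds with $\lambda=c$ and $h_1=h_2=1$.

The strict points with positive kernel thus form a nonempty open subset of $I(\mathbb R)$. It is Zariski dense, because $I$ is smooth and irreducible. Since $\Delta>0$, it contains a nondegenerate critical point. The implicit function theorem now gives $\Omega$ and proves (a).

The critical values are the roots of a separable polynomial of degree $\Delta$ over $\mathbb Q(K)$. Its Galois group contains the monodromy group, which is transitive because $I$ is irreducible. Hilbert's theorem gives (b) and, with lemma 3.5, also (c). □

We now obtain the two main results.

**Theorem 3.7.** Let $d\ge2$. Among capacity problems on $[0,1]$ with a finite value and polynomial data with rational coefficients and degree at most $d$ in each variable, the largest degree of $V$ over $\mathbb Q$ is exactly $N_C(d)$. For $f=g=1$, it is exactly $N_G(d)$. Each maximum is attained by positive data for which the Galois group is the full symmetric group.

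*Proof.* The upper bounds are theorem 3.4. For the lower bounds, apply theorem 3.6(c) with the same type on both sides, so that $\Delta=\sum_i\beta_i^2$.

For $N_C(d)$, take $f=1+y^d$, $g=1+x^d$, $S=\emptyset$ and a maximizing $m$. For $N_G(d)$, take $f=g=1$ and a maximizing $m$. Use $S=\{0\}$ if $N_G(d)=N_C(d-1)$, and $S=\emptyset$ otherwise. Lemma 3.3 gives the required value of $\Delta$. In each case $m\ge1$, because $\Delta\ge5$ by (3.1). □

Adding a rational constant to a payoff does not change the degree of the value of the game. Hence $N_G(d)$ is also the largest degree of the value of a polynomial game on the square with rational coefficients and degree at most $d$ in each variable.

**Theorem 3.8.** For every $d\ge2$ there is a positive polynomial kernel, with rational coefficients and degree at most $d$ in each variable, whose value $V$ for $f=g=1$ is not $d$-reachable. For an absolute constant $C$, the same value is not $k$-reachable for any $k\le2d-\log_\gamma d-C$. Both statements remain true if operation 2 is allowed for all degrees below $N_G(d)$.

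*Proof.* Take the instance of theorem 3.7, and let $\Delta=N_G(d)\ge5$. By lemma 3.1, both $k$ and $N_S(k)$ are less than $\Delta$ for $k\le d$. For a suitable $C$, this also holds throughout the stated range.

A finite sequence of operations generates a tower of fields over $\mathbb Q$. By theorem 3.4(c), each step has degree less than $\Delta$ or adjoins a radical. We claim that the Galois group of the minimal polynomial of $V$ contains the alternating group $\mathfrak A_\Delta$ over every field in the tower.

A step of degree less than $\Delta$ replaces the group by a subgroup of index less than $\Delta$. The simple group $\mathfrak A_\Delta$ has no proper subgroup of such an index, so it is retained. A radical step lies in a solvable Galois extension. Over that extension the group is a normal subgroup with solvable quotient, so it again contains $\mathfrak A_\Delta$.

The polynomial therefore stays irreducible, and $V$ belongs to no field of the tower. □

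For this instance, the value of $(SIP_T)$ is strictly smaller than $V$ for every finite set $T$ of $d$-reachable points. No finitely supported measure with $d$-reachable weights is optimal. Thus the tolerance in [18] cannot be set to zero by any change of cuts, dropping rule or final step that stays within operations 1–3.

## 4. Numerical examples

Table 1 lists the first values of the three bounds. Both examples below use $f=g=1$ and $X=Y=[-1,1]$, which a rational affine map identifies with $[0,1]$.

**Table 1.** The upper bound for subproblems and the two maximal degrees.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $N_S(d)$ | 2 | 4 | 6 | 16 | 30 | 60 | 144 |
| $N_G(d)$ | 5 | 13 | 54 | 373 | 1324 | 6084 | 34136 |
| $N_C(d)$ | 8 | 25 | 61 | 436 | 1576 | 6324 | 35636 |

**An explicit instance with $d=2$.** Let

$$\phi(x,y)=3+(2+y^2)x^2+2(1+y)x-y^2.$$

On the square this kernel is positive, convex in $x$ and concave in $y$. It has a saddle point $(x_*,y_*)$, where $x_*=-(1+y_*)/(2+y_*^2)$ and $y_*\approx-0.343166$ is the real root of

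$$R(y)=y^5+4y^3-y^2+5y+2.$$

So $V=1/\phi(x_*,y_*)\approx0.373341$. The factorizations into irreducibles modulo $2$ and $3$ are

$$R\equiv y(y^4+y+1)\pmod 2,\qquad R\equiv(y+1)^2(y^3+y^2+y+2)\pmod 3.$$

As $R$ has no rational root, the first shows that $R$ is irreducible and that its Galois group contains a 4-cycle. By Hensel's lemma, the second shows that $3$ divides the order of the group. Hence the group is $\mathfrak S_5$.

If $V$ were rational, the identity $1/V=3-y_*^2-(1+y_*)^2/(2+y_*^2)$ would give a quartic equation for $y_*$. Thus $\mathbb Q(V)=\mathbb Q(y_*)$. The value is not expressible by radicals, although the value of each subproblem is at most quadratic over its data.

**The test problem of [1, 18].** Here $\phi=((y-x)^2-2)^2$ and $V=4/9$. The normalized optimal measures are

$$\mu=\tfrac14\delta_{-1}+\tfrac12\delta_0+\tfrac14\delta_1,\qquad \nu=\tfrac12\delta_{-1/\sqrt2}+\tfrac12\delta_{1/\sqrt2}.$$

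Their types are $(1,\{-1,1\})$ and $(2,\emptyset)$, both of dimension $3$. By lemma 3.3, the vectors $(\beta_3,\beta_2,\beta_1)$ are $(2,2,0)$ and $(3,6,3)$. Hence $\Delta=18$.

The slacks in (3.9) are $(x^2-\frac12)^2$ and $y^2(1-y^2)$, so the critical point is strict. Use as local coordinates the increments $u_i,v_i$ $(i=1,2,3)$ of the moments of $\mu$ and $\nu$. The quadratic part of $L_\phi$ is

$$v_2^2+6u_2v_2+2\big(v_3-\tfrac12v_1-u_1\big)^2-2(u_1-u_3-v_1)^2+2(v_1^2+u_1v_1-u_1^2),$$

which is nonsingular. The proof of theorem 3.6 therefore applies in a neighborhood of this kernel.

So there are arbitrarily small rational perturbations, of degree at most $4$ in each variable, for which $V$ has degree $18$ and Galois group $\mathfrak S_{18}$. Since $N_S(4)=6$, the proof of theorem 3.8 shows that these values are not $4$-reachable.

## 5. Conclusion

We have determined the largest algebraic degree of the general capacity problem, and of the associated game, for rational polynomial data of degree at most $d\ge2$ on an interval. Both maxima have order $d^{-3/2}\gamma^d$ and occur with symmetric Galois group. For the extremal games, no finite computation with operations 1–3 gives the exact value unless the degree of the subproblems is nearly doubled.

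These results concern exact solution and do not limit the speed of approximation. They also do not exclude a formulation that keeps both $X$ and $Y$ continuous, such as the semidefinite program of [17]. Formula (3.3) covers types of unequal dimension, but we have not determined the Galois groups in that case.

## References

[1] E.J. Anderson and P. Nash, *Linear Programming in Infinite-Dimensional Spaces* (Wiley, Chichester, 1987).

[2] C. Bajaj, The algebraic degree of geometric optimization problems, Discrete and Computational Geometry 3 (1988) 177–191.

[3] M. Dresher, S. Karlin and L.S. Shapley, Polynomial games, in: *Contributions to the Theory of Games I* (Princeton University Press, 1950) pp. 161–180.

[4] S. Friedland and G. Ottaviani, The number of singular vector tuples and uniqueness of best rank-one approximation of tensors, Foundations of Computational Mathematics 14 (2014) 1209–1242.

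[5] W. Fulton, *Intersection Theory*, 2nd ed. (Springer, 1998).

[6] I. Glicksberg and O. Gross, Notes on games over the square, in: *Contributions to the Theory of Games II* (Princeton University Press, 1953).

[7] J. Harris, Galois groups of enumerative problems, Duke Mathematical Journal 46 (1979) 685–724.

[8] C. Huneke and I. Swanson, *Integral Closure of Ideals, Rings, and Modules* (Cambridge University Press, 2006).

[9] H.-C. Lai and S.-Y. Wu, Extremal points and optimal solutions for general capacity problems, Mathematical Programming 54 (1992) 87–113.

[10] S. Lang, *Fundamentals of Diophantine Geometry* (Springer, 1983).

[11] H. Lee and B. Sturmfels, Duality of multiple root loci, Journal of Algebra 446 (2016) 499–526.

[12] D.G. Luenberger, *Optimization by Vector Space Methods* (Wiley, New York, 1969).

[13] L.G. Maxim, J.I. Rodriguez, B. Wang and L. Wu, Linear optimization on varieties and Chern–Mather classes, Advances in Mathematics 437 (2024).

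[14] J. Nie, K. Ranestad and B. Sturmfels, The algebraic degree of semidefinite programming, Mathematical Programming 122 (2010) 379–405.

[15] J. Nie, K. Ranestad and X. Tang, Algebraic degrees of generalized Nash equilibrium problems, arXiv:2208.00357 (2022).

[16] E. Orzech and M. Rinard, Nash equilibria with irradical probabilities, arXiv:2507.09422 (2025).

[17] P.A. Parrilo, Polynomial games and sum of squares optimization, in: *Proceedings of the 45th IEEE Conference on Decision and Control* (2006) pp. 2855–2860.

[18] S.-Y. Wu, S.-C. Fang and C.-J. Lin, Solving general capacity problem by relaxed cutting plane approach, Annals of Operations Research 103 (2001) 193–211.
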